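# Matching-Based Data Selection for Multimodal Contrastive Learning: Optimal Filtering with an Arbitrary Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Web-scale image-text data are usually filtered with the similarity score of a teacher model. Filtering improves when the score is corrected for image and caption biases, as in s-CLIPLoss. We ask how well an unlabeled pool containing randomly mismatched pairs can be filtered when the teacher, its biases and the clean distribution are all arbitrary.

We first show that no normalization computed from unpaired images and captions works for every teacher, even when a perfect bias correction exists. We then determine the optimal error. Suppose that a fraction $\eta$ of $n$ pairs is clean, and that some unknown correction rejects a fraction $\varepsilon$ of clean pairs and accepts a fraction $\alpha$ of mismatched ones. The minimax fraction of misclassified pairs is, up to absolute constants,
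$$\min\{\eta,\ \eta\varepsilon+(\eta^2\alpha)^{1/3}+n^{-1/2}\}.$$
This rate does not depend on the dimension, the temperature or the size of the biases. It is attained by **MatchFilter**, which keeps the largest subset of a batch whose given pairing is the teacher's best assignment. A second method, **CycleAudit**, runs in polynomial time and attains any exponent below $1/3$.

## 1 Introduction

The performance of CLIP models [2] depends heavily on removing mismatched pairs from their training data [3, 4]. The standard filter, CLIPScore, thresholds a teacher's similarity $s(x,y)$ between an image $x$ and its caption $y$.

Wang et al. [1] asked for a better way to use a given teacher, one that applies to every teacher. They observed that some images and captions score highly with almost everything. Their s-CLIPLoss subtracts a normalization term computed from contrastive pairs, and it improves DataComp results for three teachers. Retrieval methods remove such biases with nearest neighbors, query banks or Sinkhorn scaling [5–8]. These methods all aim at a rule of the form
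$$\text{keep }(x,y)\iff s(x,y)\ge a(x)+b(y).\tag{1}$$

The theory of filtering has so far concentrated on specific models. Wang et al. prove that their normalizer concentrates, but do not bound the errors of the resulting filter. Pareek, Oh and Du [10], building on [9], prove that filtering helps a student in a linear Gaussian model. Wu, Khoo and Wang [11] recover matched pairs of Gaussian vectors related by a rotation.

This paper considers every teacher and every clean distribution, and competes with all rules (1) at once. The functions $a,b$ are unrestricted, so they cannot in general be estimated.

**Our Contributions.**

- **Normalization from unpaired data is not universal** (Theorem 4.1). Every score determined by the teacher and the two marginals has error $\Omega(\eta)$ on some instance where a rule (1) is perfect.
- **The optimal error follows a cube-root law** (Theorem 4.2). We give upper and lower bounds that match in all four parameters. When a perfect correction exists, $O(\sqrt n)$ pairs are misclassified in expectation.
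- **Polynomial time nearly attains the cube root** (Theorem 4.3). This holds even when most of the pool is mismatched.

To our knowledge, these are the first guarantees against the whole class (1).

Several ingredients come from earlier work. Our consistency condition is strict cyclical monotonicity [12], which is used for permuted regression in [13]. Its one-dimensional case, the longest increasing subsequence, has been used to verify image correspondences [14]. Lemma A.1 extends the classical first-moment bound for that problem [15]. Lemma A.3 is a balanced supersaturation statement in the spirit of [16], and its proof uses conditionally independent walks as in [17]. CycleAudit uses the boosting scheme of outcome indistinguishability [18], together with known negatives [19] and unbiased noisy labels [20].

## 2 Problem Setup

**Data.** Let $P$ be any distribution of clean pairs $z=(x,y)$ on a product of standard Borel spaces. Let $\mu,\nu$ be its marginals, and let $Q=\mu\otimes\nu$. The pool consists of $n$ independent pairs. Each is *clean* (drawn from $P$) with probability $\eta\in(0,1/2]$, and otherwise *mismatched* (drawn from $Q$). This is the corruption model of [10] without the linear and Gaussian assumptions.

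**Teacher and filter.** A teacher is any measurable real function $s(x,y)$. A filter outputs a subset of the pool. Its error $\mathrm{Err}$ is the expected fraction of the $n$ pairs that are clean but discarded, or mismatched but kept. For a fixed rule $\phi$ with values in $\{0,1\}$, this equals
$$R(\phi)=\eta P(\phi=0)+(1-\eta)Q(\phi=1).$$
Discarding everything has error $\eta$.

**Benchmark.** We measure a teacher by its best bias correction.

**Definition 2.1.** The teacher is *$(\varepsilon,\alpha)$-correctable* if there are measurable real functions $a,b$ such that $h(x,y)=s(x,y)-a(x)-b(y)$ satisfies
$$P(h<0)\le\varepsilon,\qquad Q(h\ge0)\le\alpha.$$

The class (1) contains CLIPScore thresholds. It also contains s-CLIPLoss thresholds, apart from the pair's own term in the normalizer. For a bounded teacher, a large $a(x)$ discards the image $x$, so the class is closed under intersection with image-only filters such as NormSim [1].

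## 3 Data Filtering Strategy

Call a sequence of pairs $z_1,\dots,z_\ell$, with $\ell\ge2$, a **violation** if
$$\sum_{r=1}^{\ell}s(x_r,y_r)\le\sum_{r=1}^{\ell}s(x_r,y_{r+1}),\qquad y_{\ell+1}=y_1.\tag{2}$$
That is, the teacher likes a cyclic shift of the captions at least as much as the given pairing. The biases cancel in (2), so $s$ may be replaced by $h$. Consequently,
$$\text{every violation has an index }r\text{ with }h(x_r,y_r)<0\text{ or }h(x_r,y_{r+1})\ge0.\tag{3}$$
Both methods access the data only by checking (2).

### 3.1 MatchFilter: Keep the Largest Consistent Subset

A set of pairs is **consistent** if no sequence of distinct members is a violation. Permutations decompose into cycles, so this means that the given pairing is the unique assignment of captions to images with the largest total score.

Given a batch of $m$ pairs, MatchFilter keeps a largest consistent subset. Ties are broken by an independent, uniformly random ordering of the subsets. The cost is $2^m\mathrm{poly}(m)$ per batch.

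We turn this into a rule $\phi_m$ by fixing $m-1$ training pairs. Set $\phi_m(z)=1$ if $z$ is kept in the batch consisting of $z$ and these pairs.

### 3.2 CycleAudit: A Polynomial-Time Method

CycleAudit learns a predictor $g(z)\in[0,1]$ of cleanliness. It looks for violations among pairs to which $g$ gives weight, and uses them to correct $g$.

Fix $\xi\in(0,1]$, an even integer $\ell\ge80/\xi$, and a target accuracy $p\le1/2$. For now, suppose that $\eta$ is known. Let $K\ge1$ be the constant of Lemma A.3, and let $K'$ be sufficiently large in terms of $\ell$. Set
$$k=\lceil K'p^{-7\ell}\rceil,\qquad\gamma=p^{\ell+1},\qquad\delta=\frac1{10k}.$$

**Examples.** Take two fresh pool pairs $(x,y),(x',y')$ and toss a fair coin.

- On heads, output $z=(x,y)$ with label $t=1$.
- On tails, output $z=(x,y')$ with label $t=-(1-\eta)$.

Let the unobserved flag $c$ be $1$ if the coin is heads and $(x,y)$ is clean, and $0$ otherwise. Then $c=1$ with probability $\eta/2$, in which case $z\sim P$. Given $c=0$, we have $z\sim Q$ independently of the coin, and heads has probability $(1-\eta)/(2-\eta)$. Hence
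$$\mathbb E[t\mid z,c]=c.\tag{4}$$

**The audit.** The input is $k$ examples $(z_i,t_i)$ and the values $g_i=g(z_i)$. For each level $\rho\in\{1/2,1/4,\dots\}$ with $\rho\ge p$, put
$$F_\rho=\{g\ge\rho\},\qquad q_\rho=p\rho^{-2/3},\qquad D_\rho=Kq_\rho^{-2-\xi}.$$
Write $\langle\cdot\rangle$ for the average over $(i_1,\dots,i_\ell)\in[k]^\ell$. Without using the labels, compute a function $\Psi_\rho:[k]^\ell\to[0,Kp^{-2\ell}]$ that maximizes $\langle\Psi_\rho\rangle$ subject to three linear constraints:

1. $\Psi_\rho$ vanishes unless the indices are distinct and $z_{i_1},\dots,z_{i_\ell}$ is a violation inside $F_\rho$.
2. With any one coordinate fixed, its average over the others is at most $2$.
3. With any two cyclically consecutive coordinates fixed, its average over the others is at most $2D_\rho$.

Each choice of a level, a coordinate, and values for the other $\ell-1$ coordinates gives a *test vector* $w_i=\Psi_\rho(\dots,i,\dots)/g_i$, with $0/0=0$. The all-ones vector is also a test vector. The audit **passes** if
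$$\Big|\frac1k\sum_i w_i(t_i-g_i)\Big|\le\gamma\quad\text{for every test vector }w.\tag{5}$$

**Learning.** A *simulated label* for $z$ takes the same two values as $t$ and has conditional mean $g(z)$. A *context* $\omega$ consists of a uniform position $j\in[k]$ and fresh examples in all other positions. Their labels are real before $j$ and simulated after $j$.

Let $A_\omega(z,t)\in\{0,1\}$ indicate that the audit passes with $(z,t)$ in position $j$, and put
$$f_\omega(z)=\frac{A_\omega(z,1)-A_\omega(z,-(1-\eta))}{2-\eta},\qquad \Delta_\omega=\mathbb E[f_\omega(z)(g(z)-t)].$$
Start from $g=0$ and repeat the following at most $\delta^{-2}+1$ times:

1. Draw $O(k\log n)$ contexts.
2. Estimate all their $\Delta_\omega$ from $O(k^2\log n)$ fresh examples.
3. If some estimate is at least $2\delta$, replace $g$ by $g-\delta f_\omega$, clipped to $[0,1]$. Otherwise stop.

Output the rule $\mathbf 1\{g\ge1/2\}$.

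### 3.3 Choosing Hyperparameters

Split the pool into halves. A rule built from one half is applied to the other, and then the roles are exchanged. Within a half, one part is used to train candidate rules and an equal part to validate them.

For MatchFilter, the candidates are the rules $\phi_m$ with $m\le n/4$ a power of two. For CycleAudit, we try every dyadic $p\in[n^{-\kappa},1/2]$, where $\kappa=1/(30\ell)$, and every multiple of $n^{-2}$ in $[0,1/2]$ as the value of $\eta$.

We select the candidate that minimizes the average of $2\phi(x,y')-\phi(x,y)$ over disjoint couples $(x,y),(x',y')$ of validation pairs. Neither method then needs $\eta$, $\varepsilon$ or $\alpha$.

## 4 Theoretical Results

We address three questions. **Q1:** Can normalization by contrastive pairs work for every teacher? **Q2:** What is the smallest error that any filter can guarantee? **Q3:** Can that error be approached efficiently? Full proofs are in Appendix A.

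### 4.1 Baselines

An **unpaired score** is a possibly random function $T(x,y)$ whose law is determined by $(s,\mu,\nu)$. This covers CLIPScore and every normalization computed from independent banks of images and captions, of any size.

It also covers the negative of s-CLIPLoss averaged over its random batch, at every batch size and temperature. Each of its two normalizing terms involves the other samples of only one modality, so its mean depends only on the marginals.

### 4.2 Main Results and Discussions

#### 4.2.1 The Limits of Normalization (Q1)

**Theorem 4.1.** There are a bounded teacher $s$ and marginals $\mu,\nu$ with the following property. For every unpaired score $T$ and every $\eta\le1/2$, some $P$ with these marginals makes $s$ $(0,0)$-correctable, and yet
$$\mathbb E\inf_{t\in\mathbb R}R(\mathbf 1\{T\ge t\})\ge\eta/16.$$

The failure persists with unlimited reference data and the best threshold in hindsight. A universal filter must therefore use how the *other* samples are paired.

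#### 4.2.2 The Optimal Error (Q2)

**Theorem 4.2 (Main).** Let $r=\eta\varepsilon+(\eta^2\alpha)^{1/3}+n^{-1/2}$. There are absolute constants $C,c_0>0$ such that, for all $n$, all $\eta\in(0,1/2]$ and all $\varepsilon,\alpha\in[0,1]$:

**(a)** MatchFilter, tuned as in Section 3.3, has $\mathrm{Err}\le Cr$ for every $P$ and every $(\varepsilon,\alpha)$-correctable teacher.

**(b)** Every filter has $\mathrm{Err}\ge c_0\min\{\eta,r\}$ on some such instance. This holds even if it sees the raw data and knows $s,\mu,\nu,\eta$.

**Why a cube root appears.** Removing a fraction $\eta\varepsilon+\eta^2\alpha m$ of a batch makes its clean pairs consistent. The largest consistent set of mismatched pairs has expected size $O(\sqrt m)$ for every teacher. Balancing $\eta^2\alpha m$ against $m^{-1/2}$ gives the upper bound. For the lower bound, $a$ and $b$ encode a hidden set of images and captions that the pool does not reveal.

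**Comparison with the best correction.** Let $\mathrm{OPT}$ be the infimum of $R$ over the rules (1). Part (a) gives $\mathrm{Err}=O(\mathrm{OPT}^{1/3}+n^{-1/2})$, and part (b) shows that neither exponent can be improved. On the instances of Theorem 4.1, MatchFilter has error $O(n^{-1/2})$.

#### 4.2.3 Filtering in Polynomial Time (Q3)

**Theorem 4.3.** Fix $\xi\in(0,1]$. CycleAudit, tuned as in Section 3.3, runs in time polynomial in $n$, counting each check of (2) as one step. For every $P$, every $\eta\le1/2$ and every $(\varepsilon,\alpha)$-correctable teacher,
$$\mathrm{Err}\le C_\xi\big(\eta\varepsilon+(\eta^2\alpha)^{1/(3+\xi)}+n^{-\kappa}\big),$$
where $C_\xi,\kappa>0$ depend only on $\xi$.

*Proof sketch.* ➊ Every set of $Q$-mass $q$ contains an evenly spread family of violations of length $\ell$. ➋ If the audit passes, these violations consist entirely of clean pairs about as often as $g$ predicts. ➌ By (3), such violations are rare, so $g$ gives little weight to mismatched pairs. ➍ If the audit usually fails, a hybrid argument finds an update that lowers the squared error of $g$.

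## 5 Conclusion and Limitation

For randomly mismatched data, we determined how well an arbitrary teacher can filter relative to its best bias correction. Normalization from unpaired data cannot reach this limit in general, while comparing assignments does.

Our bounds are worst-case and concern selection error, not the downstream accuracy of a student. The model excludes partially correct captions. CycleAudit loses an arbitrarily small amount in the cube-root exponent, and its dependence on $n$ is far from optimal. Its running time is a polynomial of high degree, and we report no experiments. Finding a practical filter with the rate of Theorem 4.2 remains open.

## References

[1] Y. Wang, Y. Chen, W. Yan, A. Fang, W. Zhou, K. Jamieson, S. S. Du. CLIPLoss and norm-based data selection methods for multimodal contrastive learning. NeurIPS, 2024.

[2] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

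[3] S. Y. Gadre et al. DataComp: In search of the next generation of multimodal datasets. NeurIPS, 2023.

[4] A. Fang et al. Data filtering networks. ICLR, 2024.

[5] A. Conneau et al. Word translation without parallel data. ICLR, 2018.

[6] S.-V. Bogolin et al. Cross modal retrieval with querybank normalisation. CVPR, 2022.

[7] Nearest neighbor normalization improves multimodal retrieval. arXiv:2410.24114.

[8] Hubness reduction with dual bank Sinkhorn normalization for cross-modal retrieval. arXiv:2508.02538.

[9] R. Nakada et al. Understanding multimodal contrastive learning and incorporating unpaired data. AISTATS, 2023.

[10] D. Pareek, S. Oh, S. S. Du. Understanding the gain from data filtering in multimodal contrastive learning. arXiv:2512.14230.

[11] R. Wu, Y. Khoo, W. Wang. Inlier recovery for robust registration via Gram-matrix overlap. arXiv:2605.14444.

[12] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. Pacific J. Math., 1966.

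[13] M. Slawski, B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528.

[14] A linear method for camera pair self-calibration and multi-view reconstruction with geometrically verified correspondences. arXiv:1906.12075.

[15] J. M. Hammersley. A few seedlings of research. Sixth Berkeley Symposium, 1972.

[16] R. Morris, D. Saxton. The number of $C_{2\ell}$-free graphs. Adv. Math., 2016.

[17] B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738.

[18] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.

[19] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[20] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

## A Detailed Proofs

In the upper bounds we may assume that $n$ is large, by increasing the constants.

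### A.1 Upper Bound for MatchFilter

**Lemma A.1.** On a batch of size $m$, MatchFilter has error at most $\eta\varepsilon+\eta^2\alpha m+8/\sqrt m$.

*Proof.* Let $\mathcal C$ be the set of clean indices. Let $G$ consist of those $i\in\mathcal C$ with $h(x_i,y_i)\ge0$ and $h(x_i,y_j)<0$ for all $j\in\mathcal C\setminus\{i\}$. By (3), $G$ is consistent. A union bound gives
$$\mathbb E|\mathcal C\setminus G|\le m\eta\varepsilon+m^2\eta^2\alpha.$$

Let $\Lambda$ be the largest size of a consistent set of mismatched pairs. The joint law of $t$ mismatched pairs is invariant under the $t!$ permutations of their captions. At most one of these permutations is the unique best assignment. Thus, with $t_0=e\sqrt m$ and $t\ge t_0$,
$$\Pr(\Lambda\ge t)\le\binom mt\frac1{t!}\le(t_0/t)^{2t}\le e^{-2(t-t_0)}.$$
Summing over $t$ gives $\mathbb E\Lambda\le t_0+(1-e^{-2})^{-1}\le4\sqrt m$.

Subsets of consistent sets are consistent, so the selected set has at most $\Lambda$ mismatched members. Its size is at least $|G|$, so it omits at most $|\mathcal C\setminus G|+\Lambda$ clean pairs. Add the two bounds and divide by $m$. ∎

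**Lemma A.2.** Let $\hat\phi$ be selected from a fixed finite family $\Phi$ using $N$ validation couples. Then
$$\mathbb ER(\hat\phi)\le6\min_{\phi\in\Phi}R(\phi)+C\log(2|\Phi|)/N.$$

*Proof.* The mean $J(\phi)$ of the validation statistic satisfies
$$J(\phi)+\eta=\eta P(\phi=0)+(1+\eta)Q(\phi=1)\in[R(\phi),3R(\phi)].$$
Let $\phi^*$ minimize $R$, and suppose that $R(\phi)\ge6R(\phi^*)$. Then $J(\phi)-J(\phi^*)\ge R(\phi)/2$.

When the two rules disagree on a pool pair, one of them errs. So they disagree with probability at most $R(\phi)+R(\phi^*)$ on a pool pair, and at most twice that under $Q$. The difference of their statistics on one couple is therefore bounded by $3$ in absolute value and has second moment $O(R(\phi))$.

By Bernstein's inequality, $\phi$ is selected with probability at most $e^{-c_1NR(\phi)}$, for an absolute $c_1>0$. Take a union bound and integrate the tail. ∎

**Proof of Theorem 4.2(a).** By exchangeability, $\mathbb ER(\phi_m)$ equals the batch error bounded in Lemma A.1. Take the largest power of two $m\le\min\{n/4,(\eta^2\alpha)^{-2/3}\}$. Then $\mathbb ER(\phi_m)=O(r)$. Apply Lemma A.2 conditionally on the training data, with $O(\log n)$ candidates. Each selected rule is independent of the half that it filters, so $\mathrm{Err}=O(r)$. ∎

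### A.2 Lower Bounds

#### A.2.1 A Family with a Perfect Correction

Fix an integer $L\ge1$ and $\beta\in(0,1/2]$. Images $x=(j,u,e)$ and captions $y=(j',v,e')$ lie in $[L]\times[0,1]\times[0,1]$. We call the three coordinates the block, the position and the tag. The teacher is
$$s(x,y)=uv-2\cdot\mathbf 1\{j\ne j'\}+4\cdot\mathbf 1\{e=e'\}.$$

For each block choose $(\theta_j,\theta'_j)\in[0,1-\beta]^2$, and put $I_j=[\theta_j,\theta_j+\beta]$ and $I'_j=[\theta'_j,\theta'_j+\beta]$. Under $P_\theta$, both items have the same uniform block $j$, and the pair has one of two types.

- **Hard**, with probability $\beta$. Here $(u,v)=(\theta_j+w,\theta'_j+w)$ with $w$ uniform on $[0,\beta]$. The tags are independent and uniform.
- **Easy**, with probability $1-\beta$. Here $u,v$ are independent and uniform on the complements of $I_j,I'_j$. The two items share one uniform tag.

Both marginals are uniform for every $\theta$.

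We check that the teacher is $(0,0)$-correctable. For $u=\theta_j+w\in I_j$ and $v=\theta'_{j'}+w'\in I'_{j'}$, set
$$a(x)=w^2/2+\theta'_jw+\theta_j\theta'_j,\qquad b(y)=w'^2/2+\theta_{j'}w'.$$
Elsewhere set $a=2$ and $b=2$. Both functions are nonnegative, and easy pairs have $h\ge0$.

Now suppose that the tags differ. If the blocks differ, or a position lies outside its interval, then $h<0$. Otherwise $h=-(w-w')^2/2$. This vanishes on hard pairs and is negative $Q$-almost everywhere.

**Proof of Theorem 4.1.** Take $L=1$ and $\beta=1/2$, and draw $\theta$ uniformly. The law of $T$ does not depend on $\theta$, so we may take them independent.

Let $H_\theta$ be the law of a hard pair. The prior density of $\theta$ is $4$, and adding $(w,w)$ cannot increase the maximum of a density. Hence $\mathbb E_\theta H_\theta\le4Q$.

Fix $T$. Let $A$ be the union of those sets $\{T\ge t\}$ whose $Q$-mass is at most $1/8$. These sets are nested, so $Q(A)\le1/8$ and $\mathbb E_\theta H_\theta(A^c)\ge1/2$.

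A threshold rule with $Q$-mass above $1/8$ has error at least $(1-\eta)/8\ge\eta/8$. Every other threshold rule has error at least $(\eta/2)H_\theta(A^c)$. The best threshold thus has error at least $(\eta/8)H_\theta(A^c)$. Average over $T$ and $\theta$. ∎

This proof also works with tags in a finite set $[N]$. The teacher is then an inner product of finite-dimensional embeddings and is $(0,1/N)$-correctable.

#### A.2.2 Proof of Theorem 4.2(b)

It suffices to prove one lower bound for each term of $r$, capped at $\eta$. In each construction the teacher and the marginals are fixed. We bound the Bayes error for pair 1 under a prior on $P$; the same bound holds for every pair.

**The term $\eta\varepsilon$.** Let items be uniform tags in $[0,1]$, and let $s=\mathbf 1\{e=e'\}$. Under $P$, the tags are equal with probability $1-\varepsilon$ and independent otherwise. The teacher is $(\varepsilon,0)$-correctable, and the Bayes error is $\min\{\eta\varepsilon,1-\eta\}=\eta\varepsilon$.

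**The term $(\eta^2\alpha)^{1/3}$.** Assume $\alpha>0$, and put
$$p=\tfrac12\min\{\eta,(\eta^2\alpha)^{1/3}\},\qquad\beta=p/\eta,\qquad L=\lceil1/p\rceil.$$
Items are $(j,e)\in[L]\times[N]$, and $s=\mathbf 1\{j=j'\}+4\cdot\mathbf 1\{e=e'\}$. Draw a uniformly random set $H\subset[N]$ of size $\lceil\beta N\rceil$.

A clean pair has a common uniform block. With probability $|H|/N$ it is hard, and its tags are independent and uniform in $H$. Otherwise it is easy, and shares one tag that is uniform outside $H$. Both marginals are uniform.

Set $a=b=1/2$ on tags in $H$, and $a=b=2$ on other tags. This rule accepts every clean pair. Its acceptance probability under $Q$ is at most
$$\frac1N+\frac{|H|^2}{N^2L}\le\frac{p^3}{\eta^2}+o(1)\le\alpha$$
for large $N$.

Let $N\to\infty$ with $n$ fixed. With probability tending to one, the only repeated tags are those within easy pairs. On this event, after averaging over $H$, the distinct tags form a uniform tuple of distinct elements of $[N]$, whatever the types and blocks are.

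Up to total variation $o(1)$, the filter therefore learns only the blocks and which pairs are easy, and these data are independent across pairs. A hard pair is then indistinguishable from a mismatched pair with equal blocks. These cases have probabilities $p+o(1)$ and $(1-\eta)/L\ge p/4$. The Bayes error is at least $p/4-o(1)$.

**The term $n^{-1/2}$.** Use the family of Section A.2.1 with
$$p=\tfrac14\min\{\eta,n^{-1/2}\},\qquad\beta=p/\eta,\qquad L=\lceil1/p\rceil,$$
and draw the block parameters independently and uniformly. Reveal pairs $2,\dots,n$ and which of them are clean.

Let $G_j\subset[0,1-\beta]^2$ consist of the parameters whose two intervals avoid the respective positions of all revealed clean pairs in block $j$. Call block $j$ *open* if it has no revealed hard pair and $G_j$ covers at least half of the parameter square.

A revealed hard pair lies in block $j$ with probability at most $n\eta\beta/L\le np^2$. Since the marginals are uniform, any fixed parameter is excluded from $G_j$ with probability at most $2np^2$. By Markov's inequality, the block is open with probability at least $1-5np^2\ge1/2$.

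The likelihood of an easy pair is a constant times the indicator that it avoids the two intervals. In an open block, the posterior of $(\theta_j,\theta_j')$ is therefore uniform on $G_j$, and its density is at most $8$. So the predictive density $f_j(u,v)$ of a hard pair in that block is also at most $8$.

For pair 1, the case "hard, in block $j$" has density $(p/L)f_j$. The case "mismatched, with both items in block $j$" has density
$$\frac{1-\eta}{L^2}\ge\frac p{4L}\ge\frac p{32L}f_j.$$
The tags have the same law in both cases. Each open block thus contributes at least $p/(32L)$ to the conditional Bayes error. The expected total is at least $p/64$. ∎

### A.3 Every Large Set Contains Evenly Spread Violations

**Lemma A.3.** Let $\ell\ge80/\xi$ be even. There is $K=K(\ell)\ge1$ such that, for every teacher and every set $F$ with $Q(F)=q>0$, some nonnegative function $\psi(z_1,\dots,z_\ell)$ satisfies the following almost everywhere. All integrals are with respect to $Q$.

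1. $\psi$ is supported on violations inside $F$, with $\psi\le Kq^{-2\ell}$ and $\int\psi\ge q/4$.
2. With one argument fixed, its integral over the others is at most $1$.
3. With two cyclically consecutive arguments fixed, its integral over the others is at most $Kq^{-2-\xi}$.

*Proof.* **A random closed walk.** View $F$ as a bipartite graph, with degrees $d(x)=\nu\{y:(x,y)\in F\}$ and $d(y)=\mu\{x:(x,y)\in F\}$. Let $V_0,\dots,V_\ell$ alternate between images and captions, starting with an image. Give it the density
$$\frac{\mathbf 1\{\text{all consecutive pairs lie in }F\}}{q\,d(v_1)\cdots d(v_{\ell-1})}\tag{6}$$
with respect to the product of the marginals. This is the stationary random walk on $F$. Every segment has a density of the same form, and every edge has law $Q(\cdot\mid F)$.

Let $V'$ be a conditionally independent copy of $V$ given $(V_0,V_\ell)$. Form the closed walk
$$(U_0,\dots,U_{2\ell-1})=(V_0,\dots,V_\ell,V'_{\ell-1},\dots,V'_1),$$
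and set $z_r=(U_{2r},U_{2r-1})$, with indices modulo $2\ell$.

The two sides of (2) are the sums of $s$ over the two alternating classes of edges of this walk. Exchanging $V$ and $V'$ preserves the law and exchanges these classes. Hence $z_1,\dots,z_\ell$ is a violation with probability at least $1/2$.

**The far endpoint says little about the first step.** The mutual informations $J_t=I(V_0;V_t)$ are nonincreasing in $t$, and
$$J_1\le\mathrm{KL}(Q(\cdot\mid F)\,\|\,Q)=\log(1/q).$$
For even $t$ with $2\le t\le\ell$, data processing, the Markov property and reversal of $V_0,\dots,V_t$ give
$$I(V_1;V_\ell\mid V_0)\le I(V_1;V_t\mid V_0)=I(V_1;V_t)-I(V_0;V_t)=J_{t-1}-J_t.$$
Summing over these $\ell/2$ values of $t$ yields $I(V_1;V_\ell\mid V_0)\le(2/\ell)\log(1/q)$.

Let $Z$ be the ratio of the density of $V_1$ given $(V_0,V_\ell)$ to its density given $V_0$, evaluated at the sampled values. Then $\mathbb E\log Z=I(V_1;V_\ell\mid V_0)$ and $\mathbb E(\log Z)_-\le\mathbb E[1/Z]\le1$. Markov's inequality for $(\log Z)_+$ gives
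$$\Pr(Z>Z_0)\le1/40,\qquad Z_0=e^{40}q^{-80/\ell}.$$
By symmetry, the same bound holds for the corresponding ratios of $V'_1$, $V_{\ell-1}$ and $V'_{\ell-1}$.

**Truncation.** Put $\lambda=1/(20\ell)$, and impose three conditions.

- All four ratios are at most $Z_0$. This fails with probability at most $1/10$.
- All $2\ell$ vertices have degree at least $\lambda q$. Each vertex has density $d/q$, so this fails with probability at most $2\ell\lambda=1/10$.
- The density of $(V_0,V_\ell)$ with respect to $\mu\otimes\mu$ is at least $1/20$. This fails with probability at most $1/20$.

Let $\mathcal E$ be the event that these conditions hold and the sequence is a violation. Then $\Pr(\mathcal E)\ge1/4$. Define $\psi$ as $q$ times the density of $(z_1,\dots,z_\ell)$, restricted to $\mathcal E$.

The density of the closed walk is the product of two densities (6), divided by the density of the endpoints. So $\psi\le20(\lambda q)^{-2\ell}$, which proves (1). Each $z_r$ has density at most $1/q$, which proves (2).

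For (3), note that $(z_r,z_{r+1})$ consists of four consecutive vertices. If they lie on one of the two walks, their density restricted to $\mathcal E$ is at most $\lambda^{-2}q^{-3}$, by (6).

Otherwise they straddle an endpoint, and by symmetry we may take them to be $(V'_1,V_0,V_1,V_2)$. Given all of $V$, the density of $V'_1$ on $\mathcal E$ is at most $Z_0/d(V_0)$. The density of $(V_0,V_1,V_2)$ is at most $1/(q\,d(V_1))$. The restricted density of the four vertices is thus at most $Z_0\lambda^{-2}q^{-3}$. Multiply by $q$ and use $80/\ell\le\xi$. ∎

### A.4 Guarantees for CycleAudit

In this section, $C$ denotes constants that depend only on $\xi$. In the next two lemmas, $g$ is fixed independently of the $k$ examples.

**Lemma A.4.** With simulated labels, the audit passes with probability at least $19/20$. With real labels, with probability at least $19/20$,
$$\Big|\frac1k\sum_iw_i(t_i-c_i)\Big|\le\gamma\quad\text{for every test vector }w.\tag{7}$$

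*Proof.* Condition on all $(z_i,c_i)$. This fixes the test vectors. There are at most $1+\ell k^{\ell-1}\log_2(1/p)$ of them, and their entries lie in $[0,Kp^{-2\ell-1}]$.

In both claims the summands are independent and centered, by the definition of simulated labels or by (4). By Hoeffding's inequality, each test fails with probability at most $2\exp(-kp^{6\ell+4}/(2K^2))$. Since $k=\lceil K'p^{-7\ell}\rceil$ and $\ell\ge80$, a union bound suffices when $K'$ is large. ∎

**Lemma A.5.** Suppose that $\eta^2\alpha\le p^{3+\xi}$, and that the audit passes with probability at least $1/2$ on real labels. Then
$$R(\mathbf 1\{g\ge1/2\})\le C(p+\eta\varepsilon).$$

*Proof.* **Step 1: the linear program has a large value.** We claim that, with probability at least $19/20$,
$$\langle\Psi_\rho\rangle\ge2^{-\ell-3}Q(F_\rho)\quad\text{for every level with }Q(F_\rho)\ge q_\rho.\tag{8}$$
For such a level, put $q=Q(F_\rho)$, so that $q\ge q_\rho\ge p$ and $D_\rho\ge1$. Take $\psi$ from Lemma A.3 for $F_\rho$, and define
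$$\Psi(i_1,\dots,i_\ell)=\psi(z_{i_1},\dots,z_{i_\ell})\prod_{r}(1-c_{i_r})$$
on distinct indices, and $\Psi=0$ otherwise. This function has the required range and support.

The law of $z$ restricted to $\{c=0\}$ is $(1-\eta/2)Q$. Conditionally on the examples at the fixed coordinates, the averages in constraints 2 and 3 therefore have means at most $1$ and $D_\rho$. Also,
$$\mathbb E\langle\Psi\rangle\ge(1-\ell^2/k)\,2^{-\ell-2}q.$$

Changing one unfixed example changes any of these averages by at most $\ell Kp^{-2\ell}/k$. By McDiarmid's inequality, each deviates from its mean by more than $2^{-\ell-4}p$ with probability at most $2\exp(-kp^{4\ell+2}/C)$. There are $O(\ell k^2\log(1/p))$ averages in total. For large $K'$, with probability at least $19/20$, $\Psi$ is feasible and has the value required by (8) at every such level.

**Step 2: a good realization.** Define
$$o_i=c_i\mathbf 1\{h(x_i,y_i)<0\},\qquad\chi_{ij}=c_ic_j\mathbf 1\{i\ne j,\ h(x_i,y_j)\ge0\}.$$
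By Markov's and Hoeffding's inequalities, each of the following holds with probability at least $19/20$:
$$\frac1k\sum_io_i\le10\eta\varepsilon,\qquad\frac1{k^2}\sum_{i,j}\chi_{ij}\le5\eta^2\alpha,\qquad\mathbb E[c-g]\le\frac1k\sum_i(c_i-g_i)+p.\tag{9}$$
The five events in (7)–(9) fail with total probability at most $1/4$. Hence there is a realization in which they all hold and the audit passes. Fix one.

**Step 3: each level has small $Q$-mass.** Fix $\rho$ and write $\Psi=\Psi_\rho$. Put $u_i=c_i/g_i$ if $g_i\ge\rho$, and $u_i=0$ otherwise. Then $0\le u_i\le1/\rho\le1/p$.

Suppose that a function $f$ on $[k]^\ell$ does not depend on $i_r$ and satisfies $|f|\le p^{-\ell}$. Average first over $i_r$, and apply (5) and (7). This gives
$$|\langle\Psi f\,(u_{i_r}-1)\rangle|\le2\gamma p^{-\ell}=2p.\tag{10}$$
Inserting the factors $u_{i_r}$ one at a time, we obtain
$$\langle\Psi\rangle\le\Big\langle\Psi\prod_ru_{i_r}\Big\rangle+2\ell p.$$

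Every tuple that contributes on the right is a violation made of clean pairs. By (3), it satisfies $\sum_r(o_{i_r}+\chi_{i_ri_{r+1}})\ge1$. Insert this sum. In each resulting term, use (10) to remove the factors $u$ at the coordinates not involved in $o$ or $\chi$. Then
$$\langle\Psi\rangle\le\sum_r\langle\Psi\,u_{i_r}o_{i_r}\rangle+\sum_r\langle\Psi\,u_{i_r}u_{i_{r+1}}\chi_{i_ri_{r+1}}\rangle+Cp.$$

Write $O_\rho=\frac1k\sum_{i:g_i\ge\rho}o_i/g_i$. Constraints 2 and 3, together with (9), give
$$\langle\Psi\rangle\le2\ell O_\rho+10\ell D_\rho\rho^{-2}\eta^2\alpha+Cp.$$
Our assumption on $p$ implies
$$D_\rho\rho^{-2}\eta^2\alpha\le Kp\rho^{-2/3+2\xi/3}\le Kq_\rho.$$
Either $Q(F_\rho)<q_\rho$, or (8) applies. In both cases,
$$Q(F_\rho)\le C(q_\rho+O_\rho).\tag{11}$$

**Step 4: summing the levels.** Pointwise, $g\le2p+2\sum_\rho\rho\,\mathbf 1\{g\ge\rho\}$. Since the levels are dyadic,
$$\sum_\rho\rho q_\rho=p\sum_\rho\rho^{1/3}\le4p,\qquad\sum_\rho\rho O_\rho\le\frac2k\sum_io_i\le20\eta\varepsilon.$$
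So (11) gives $\mathbb E_Qg\le C(p+\eta\varepsilon)$.

The all-ones test, with (7) and (9), gives $\mathbb E[c-g]\le2\gamma+p\le3p$. Therefore
$$\mathbb E[c(1-g)]=\mathbb E[(1-c)g]+\mathbb E[c-g]\le\mathbb E_Qg+3p.$$
Finally, $Q(g\ge1/2)\le2\mathbb E_Qg$ and $\eta P(g<1/2)\le4\mathbb E[c(1-g)]$. Adding these proves the lemma. ∎

**Proof of Theorem 4.3.** First suppose that $\eta$ is known, and that $p\ge\max\{n^{-\kappa},(\eta^2\alpha)^{1/(3+\xi)}\}$.

**A failing audit yields an update.** Suppose that the current $g$ passes on real labels with probability below $1/2$. Replace simulated labels by real ones, one position at a time. A label takes only two values, so $A_\omega(z,t)$ is affine in $t$ with slope $f_\omega(z)$. Telescoping and Lemma A.4 give
$$\mathbb E_\omega\Delta_\omega=\frac{\Pr(\text{pass with simulated labels})-\Pr(\text{pass with real labels})}k\ge4\delta.$$
By (4), $\Delta_\omega=\mathbb E[f_\omega(z)(g(z)-c)]\le1$. Hence $\Pr_\omega(\Delta_\omega\ge3\delta)\ge\delta$.

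With the stated sample sizes, the following two statements hold in all rounds, except with total probability $1/n$:

- Every estimate is within $\delta$ of its $\Delta_\omega$.
- If the real pass probability is below $1/2$, some sampled context has $\Delta_\omega\ge3\delta$.

On this event, the algorithm stops in step 3 only when Lemma A.5 applies.

**The updates terminate.** On the same event, every update has $\Delta_\omega\ge\delta$. Clipping cannot increase the distance to $c\in\{0,1\}$, and $|f_\omega|\le1$. Each update therefore lowers $\mathbb E(g-c)^2$ by at least $2\delta\Delta_\omega-\delta^2\ge\delta^2$. There are at most $\delta^{-2}$ updates, so the algorithm does stop in step 3. Its output has expected error at most $C(p+\eta\varepsilon)+1/n$.

**Resources.** The algorithm uses $O(k^4\log n)$ examples. Since $k=O(n^{7/30})$, this is $o(n)$, and the training part of the pool suffices.

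To evaluate $g$ at a new pair, replay the updates in order. Each update stores its context, including the values of that round's predictor at the context's examples. Replaying it requires two audits, each with $O(\log n)$ linear programs in $k^\ell$ variables. Their bounds may be rounded up to integers, which changes only constants. The total time is polynomial in $n$.

**Unknown parameters.** If $\max\{n^{-\kappa},(\eta^2\alpha)^{1/(3+\xi)}\}>1/2$, the theorem is trivial. Otherwise some candidate $p$ lies between this maximum and twice it.

Some candidate $\eta'$ satisfies $0\le\eta-\eta'\le n^{-2}$. The analysis above applies to a pool with clean fraction $\eta'$, including $\eta'=0$. Changing the fraction from $\eta'$ to $\eta$ changes the law of the training data by at most $1/n$ in total variation. It changes the error of each rule by at most $n^{-2}$. This candidate therefore has expected error at most $C(p+\eta\varepsilon)$.

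There are polynomially many candidates, so Lemma A.2 costs a constant factor and an additive $O(\log n/n)$. Each selected rule is independent of the half that it filters, which completes the proof. ∎
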